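# Optimal Resource Consumption with Gross Substitutes via Sharp Data-Driven Prophet Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the data-driven prophet model of Amjad, Farias, Li and Shah, an adversary chooses $N+T$ vectors of $M$ prices. A random $N$ of them are revealed as history, and the rest arrive in adversarial order. A buyer who needs $K$ units is judged by how many of the $K$ lowest future prices it obtains. We extend this problem to any number of job classes with gross-substitutes valuations and at least $K$ jobs per class, where purchases are irrevocable and are allotted to jobs at the end. This includes class-dependent costs and $K$-fold unions of arbitrary matroids.

Let $\delta=\sqrt{(M/K)(1+T/(N+1))}$. For $\delta\le1$, we give a policy whose expected number of mistakes is at most $\min\{\delta,\sqrt{2/\pi}\,\delta+2.6\delta^2\}$ times the expected size of the clairvoyant's purchase. The bound is independent of the number of classes and the sizes of their bundles. For the original problem, our guarantee is strictly stronger than the known one at all parameter values. For small $\delta$ and long horizons, no online algorithm improves the constant $\sqrt{2/\pi}$.

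**Keywords:** resource consumption, prophet inequality, gross substitutes, matroid union, data-driven optimization

## 1. Introduction

A firm that buys computing capacity on a spot market must commit to each purchase before it sees later prices. Its information is usually a record of past prices. Two examples show what it might ask of that record.

**One Kind of Job:** The firm needs $K$ interchangeable units within $T$ periods, and sees $M$ prices in each period. Amjad et al. (2017) study this *$K$-choice problem* with $N$ periods of history. Writing $Z$ for the fraction of the $K$ lowest prices obtained, their main theorem gives a fixed threshold policy with

$$\mathsf E[Z]\ \ge\ 1-\sqrt{\frac MK}-\sqrt{\frac{MT}{K(N+2)}}-\frac{(M-\frac12)T}{K(N+1)}.\tag{1}$$

They also give an upper bound of the same order for long horizons, with an unspecified constant.

**Many Kinds of Job:** Now suppose the firm is reserving capacity for hundreds of workloads. The saving from a machine depends on the workload that uses it, and some workloads need a bundle, such as links forming a spanning tree. No single threshold describes the best purchase, and a shortage in one workload can trigger a long chain of reassignments. One might expect the required amount of data to grow with the size of the system. We show that it does not, provided resources are substitutes.

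### 1.1. Our Contributions

**A Guarantee for Substitutable Demand:** We allow arbitrary gross-substitutes valuations, each shared by at least $K$ jobs. Theorem 1 bounds the expected number of purchases on which our policy and a clairvoyant disagree. It holds at finite parameter values, and against an adversary who chooses the order knowing the history and the policy's coins.

**The Optimal Constant:** For the $K$-choice problem, Theorem 1 strictly improves (1). When $N=T$ and $K/M$ is large, the leading loss falls from $2\sqrt{M/K}$ to about $1.13\sqrt{M/K}$. Theorem 2 shows that this constant is optimal for long horizons. To first order, therefore, no gross-substitutes problem is harder than choosing $K$ prices.

**Adaptation to Correlation:** In the bound $\delta$, the factor $M$ can be replaced by a weighted average of the number of desirable offers that occur in the same period. The policy does not need to know this number.

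Two restrictions apply throughout. Like (1), our guarantee counts correct purchases, and it is not a multiplicative guarantee on value when prices are unbounded. Also, the decision to buy is irrevocable, but the allotment of purchases to jobs is made at the end.

Sections 2 and 3 describe the problem and the model. Section 4 presents the policy and both theorems. These are proved in Section 5 and the Appendix, and Section 6 concludes.

### 1.2. Summary of Related Work

**Selection from Samples:** The closest work is Amjad et al. (2017), whose model and criterion we adopt. Kaplan et al. (2020) and Correa et al. (2021) study a single choice in adversarial order with a random sample. Soto et al. (2018) use the overlap with the optimal basis as a criterion for matroids in random order, and obtain a constant fraction.

Most other work measures value. For $K$ choices, Azar et al. (2014) obtain $1-O(1/\sqrt K)$ from one sample per distribution. For $K$-fold matroid unions, Alon et al. (2025) obtain $1-O(\sqrt{\log K/K})$ with known distributions. Gujjar et al. (2025) obtain $1-O(\sqrt{\log m/K})$ for $m$ elements in random order. For general matroids, one sample gives ratio $1/2$ in a fixed order (Abdi et al. (2026)), and a constant against an adversary who sees all randomness (OpenAI (2026)).

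For general packing with a sample, Faw et al. (2026) obtain nearly optimal budget requirements, which necessarily grow with the number of resources. Hsu et al. (2016) study how Walrasian prices generalize from a sample, with bounds that grow with the number of goods. These results concern other criteria, and we do not claim to subsume them.

**Methodology:** Our policy solves a scaled problem that includes the current arrival and then rounds the solution. This idea is due to Kesselheim et al. (2014), who use it in random order. Lemma 1 combines substitutability and the law of aggregate demand (Hatfield and Milgrom (2005)) with the contraction argument of Crandall and Tartar (1980).

Lemma 2 is a version, for correlated batches sampled without replacement, of the correlation gap bound for matroid unions (Chekuri et al. (2024)). It uses the element densities of the principal partition (Fujishige (2005), Huang and Sellier (2023)), which play the role of the occupancy functions of Alon et al. (2025). Its sharp form uses Stein's method (Chen et al. (2011)).

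## 2. Problem Formulation

Let $\mathcal E$ be a finite set of *offers*. We identify a set $B$ with its indicator vector $\mathbf 1_B$, write $\chi_e$ for a unit vector, and put $\chi_0=0$. For a vector $x$, let $x(B)=\sum_{e\in B}x_e$ and $|x|=x(\mathcal E)$, and let $x^+$ be its positive part.

A function $W:\mathbb Z^{\mathcal E}\to\mathbb R\cup\{-\infty\}$ is *M$^\natural$-concave* if it has the following exchange property. Whenever $W(y),W(y')$ are finite and $y'_e>y_e$, there is $f\in\{0\}\cup\{f:y'_f<y_f\}$ with

$$W(y)+W(y')\le W(y+\chi_e-\chi_f)+W(y'-\chi_e+\chi_f).\tag{2}$$

A *gross-substitutes valuation* is an M$^\natural$-concave function $v$ that is $-\infty$ outside $\{0,1\}^{\mathcal E}$ and has $v(\emptyset)=0$. The name reflects the equivalence with the condition of Kelso and Crawford (1982), proved by Fujishige and Yang (2003). The bundles of finite value are the independent sets of a matroid.

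There are job classes $j=1,\dots,J$. Class $j$ has $K_j\ge1$ jobs, which share a gross-substitutes valuation $v_j$, measured net of prices. Let $r_j$ be the largest size of a bundle on which $v_j$ is finite.

A set of offers is *feasible* if it can be partitioned among the jobs into bundles of finite value, and its value is that of the best partition. By the matroid union theorem, the feasible sets form a matroid. The clairvoyant buys the most valuable feasible set $A^*$ of future offers.

The following examples all use linear functions on the independent sets of a matroid, which are gross substitutes. Let $b$ be an on-demand price that exceeds every spot price.

1. **The $K$-choice problem.** There are $K\le MT$ jobs in one class. Each takes at most one offer, worth $b$ minus its price. Then $A^*$ consists of the $K$ lowest prices.
2. **Class-dependent savings.** Each job takes at most one offer, whose worth depends arbitrarily on the offer and the class.
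3. **Matroid unions.** Each of $K$ jobs takes an independent set of a given matroid, and each offer is worth $b$ minus its price. Then $A^*$ is the cheapest basis of the $K$-fold union on the future offers.

## 3. The Data-Driven Prophet Model

We use the model of Amjad et al. (2017), with valuations added.

**Definition 1.** *Let $N\ge0$, $T\ge1$ and $n=N+T$.*

1. *The adversary chooses $n$ disjoint vectors $\mathcal E_1,\dots,\mathcal E_n$ of $M$ offers each, and the valuations $v_j$ on their union $\mathcal E$.*
2. *A uniformly random set $F$ of $T$ indices is the future. The other $N$ indices form the history $H$, which is revealed.*
3. *The future vectors arrive in an order chosen by the adversary. On each arrival the algorithm irrevocably buys some of the current offers, keeping its total purchase $A$ feasible.*

*The algorithm knows $N$, $T$ and the $K_j$, and can evaluate the valuations on offers it has seen.*

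For a set $U$ of indices, let $\mathcal E_U=\bigcup_{t\in U}\mathcal E_t$. Let $x|_U$ be the vector $x$ with its coordinates outside $\mathcal E_U$ set to zero.

For a positive integer $u$, consider a market with $uK_j$ jobs in each class $j$. Let $W_u(y)$ be the largest total value of bundles, one per job, whose indicator vectors sum to $y$. For a supply vector $c\in\mathbb Z_+^{\mathcal E}$, let $y_u(c)$ maximize $W_u$ over $y\le c$. In particular, $\mathbf 1_{A^*}=y_1(\mathbf 1_{\mathcal E_F})$.

Ties are broken, for both the policy and the clairvoyant, by an infinitesimal independent random surcharge on each offer. Only finitely many vectors are involved, so this is equivalent to a small linear perturbation of the valuations, which preserves (2). We condition on the surcharges. We may then assume that each $W_u$ with $u\le n$ takes distinct values at distinct points of its domain.

## 4. The Insertion Policy

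For a set $U$ of $u$ indices, define

$$x^U=\frac1T\,y_u\big(T\,\mathbf 1_{\mathcal E_U}\big)\in[0,1]^{\mathcal E}.$$

This is the optimal fractional purchase from the vectors in $U$ when demand is scaled by $u/T$.

**The Policy:** When vector $t$ arrives:

1. Insert it into the history and compute $x^{H\cup\{t\}}$.
2. Mark each $e\in\mathcal E_t$ independently with probability $x^{H\cup\{t\}}_e$.
3. Go through the marked offers of $\mathcal E_t$, and buy each one that keeps the purchase feasible.

In the $K$-choice problem this is a rank rule. An offer whose price is the $i$th lowest in the history together with the current vector is marked with probability

$$\min\big\{1,\ (K(N+1)/T-i+1)^+\big\}.$$

If exactly $K$ purchases are required, we add the usual deadline rule. It buys just enough extra offers in the current period to let the later periods complete the order.

### 4.1. The Performance Ratio

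We count mistakes by

$$L=\max\{|A^*\setminus A|,\ |A\setminus A^*|\}.$$

In the $K$-choice problem, $L=K(1-Z)$. In Examples 1 and 3, suppose prices lie in $[a,b)$ and unmet demand is bought at price $b$. Then the overpayment is at most $(b-a)L$.

Let $I$ be the set of all marked offers. It is determined by the partition and by one coin attached to each offer, so it does not depend on the arrival order.

**Proposition 1.** *For every arrival order, $L\le|I\,\triangle\,A^*|$. This remains true in the $K$-choice problem with the deadline rule.*

*Proof.* The set $A$ is a maximal feasible subset of $I$, and $I\cap A^*$ is feasible. Since feasible sets form a matroid, $|A|\ge|I\cap A^*|$. Also $|A\setminus A^*|\le|I\setminus A^*|$. Hence

$$|A^*\setminus A|=|A^*|-|A|+|A\setminus A^*|\le|A^*\setminus I|+|I\setminus A^*|.$$

If the deadline rule is ever used, then all earlier and current marked offers have been bought, and all later offers will be bought. In that case $I\subseteq A$ and $|A|=|A^*|$, so $L\le|A^*\setminus I|$. ■

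### 4.2. Performance of the Insertion Policy

Define

$$\delta(K)=\sqrt{\frac MK\Big(1+\frac T{N+1}\Big)},\qquad \varepsilon(\delta)=\min\Big\{\delta,\ \sqrt{\tfrac2\pi}\,\delta+2.6\,\delta^2\Big\}.$$

Let $P=x^{\{1,\dots,n\}}$ be the *pooled solution*, computed from all $n$ vectors. Put

$$\bar M=\frac{\sum_tP(\mathcal E_t)^2}{\sum_tP(\mathcal E_t)}\le M,$$

reading $0/0$ as $0$.

**Theorem 1.** *In the model of Definition 1, the insertion policy has the following guarantees, even if the order depends on the partition and on all of the policy's coins.*

*a. For all parameter values, $\displaystyle\mathsf E[L]\le\sum_j\varepsilon(\delta(K_j))\,K_jr_j$.*

*b. Let $\delta=\delta(\min_jK_j)$ and $\bar\varepsilon=\min\{\varepsilon(\delta),\ \delta\sqrt{\bar M/M}\}$. If $\bar\varepsilon\le1$, then*

$$\mathsf E[L]\le\bar\varepsilon\;\mathsf E|A^*|.$$

*In particular, in the $K$-choice problem,*

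$$\mathsf E[Z]\ \ge\ 1-\varepsilon(\delta(K))\ \ge\ 1-\sqrt{\frac MK+\frac{MT}{K(N+1)}}.\tag{3}$$

Three consequences are worth separating.

1. **Comparison with (1):** Put $z=MT/(K(N+1))$, so that $z\ge1/(N+1)$. The loss in (3) is strictly less than $\sqrt{M/K}+\sqrt z$. Moreover,
$$\sqrt z-\sqrt{\frac{MT}{K(N+2)}}\le\frac{\sqrt z}{2(N+1)}\le\frac z2\le\frac{(M-\frac12)T}{K(N+1)}.$$
Thus (3) is strictly stronger than (1) at all parameter values.

2. **Size of the System:** Part b does not involve $J$ or the ranks $r_j$. Part a charges each class according to its own size, however the classes compete for offers.

3. **Correlation:** If the pooled solution uses at most one offer from each vector, then $\bar M\le1$, and part b has no dependence on $M$.

The proof compares both the marks and the clairvoyant's purchase with $P$. This loses nothing to first order. In the $K$-choice problem, a surplus of cheap offers in the future is exactly a deficit in the history, so the two errors point in opposite directions and add.

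### 4.3. Upper Bound

The leading constant cannot be improved, even in the $K$-choice problem.

**Theorem 2.** *For every $\gamma>0$ there is $\delta_0>0$ with the following property. Let $K,M$ be positive integers and let $\alpha>0$ satisfy*

$$\delta:=\sqrt{\frac MK\Big(1+\frac1\alpha\Big)}\le\delta_0.$$

*Then for all sufficiently large $T$ and $N=\lceil\alpha T\rceil$, every online algorithm for the $K$-choice problem has an instance on which*

$$\mathsf E[Z]\le1-\big(\sqrt{2/\pi}-\gamma\big)\delta.$$

For these parameters $\delta(K)\le\delta$, so the two theorems agree to first order. The proof is in Section A.

## 5. Proof of Theorem 1

We use four standard facts. For the first three, see Murota (2003, Chapters 4, 6 and 8) and Frank and Tardos (1988). The fourth is the matroid union theorem applied to parallel copies (Schrijver (2003, Chapter 42)).

* **(F1)** The max-plus convolution of M$^\natural$-concave functions with finite domains is M$^\natural$-concave. In particular, $W_u$ satisfies (2).
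* **(F2)** Suppose $y^*$ maximizes an M$^\natural$-concave function $W$ over $y\le c$. Then there is $\pi\in\mathbb R_+^{\mathcal E}$ such that $y^*$ maximizes $W(y)-\pi\cdot y$ over all $y$, and $\pi\cdot(c-y^*)=0$.
* **(F3)** For a gross-substitutes valuation $v$, call the maximizers of $v(B)-\pi(B)$ *demanded at $\pi$*. The inclusion-maximal demanded sets are the bases of a matroid. So are the inclusion-minimal ones.
* **(F4)** Let $r$ be a matroid rank function, $\kappa$ a positive integer, and $w\in\mathbb Z_+^{\mathcal E}$. There are $\kappa$ independent sets whose indicator vectors sum to some $z\le w$ with $|w|-|z|=\max_B\{w(B)-\kappa r(B)\}$.

When (F2) is applied to $W_u$, every job's bundle in an optimal allocation is demanded at $\pi$.

Conversely, let $\pi\ge0$, and let $z$ be a sum of bundles demanded at $\pi$, with $uK_j$ bundles from each class $j$. Then

$$y_u(z+g)=z\qquad\text{for every }g\in\mathbb Z_+^{\mathcal E}\text{ with }\pi\cdot g=0.\tag{4}$$

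Indeed, $z$ maximizes $W_u(y)-\pi\cdot y$. Hence $y\le z+g$ implies $W_u(y)\le W_u(z)+\pi\cdot(y-z)\le W_u(z)$.

Apply (F2) to the clairvoyant's problem, repeat its allocation $T$ times, and use (4). This gives

$$x^F=\mathbf 1_{A^*}.\tag{5}$$

Our first lemma shows that a change in supply is never amplified, however many reassignments it causes.

**Lemma 1.** *Fix $u$, and let $\ell(c)=c-y_u(c)$ be the unused supply. For all $c,c'\in\mathbb Z_+^{\mathcal E}$,*

$$|(\ell(c)-\ell(c'))^+|\le|(c-c')^+|.$$

*Proof of Lemma 1.* First let $c'=c+\chi_e$, and write $y=y_u(c)$ and $y'=y_u(c')$. If $y'_e\le c_e$, then $y'=y$, so $\ell(c')-\ell(c)=\chi_e$.

Otherwise $y'_e=c_e+1>y_e$. Choose $f$ as in (2). Then $y'-\chi_e+\chi_f\le c$ and $y+\chi_e-\chi_f\le c'$. By optimality of $y$ and $y'$, inequality (2) forces these two vectors to be optimal for $c$ and $c'$ respectively. Uniqueness gives $y'=y+\chi_e-\chi_f$, so $\ell(c')-\ell(c)=\chi_f$.

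Thus $\ell$ is coordinatewise nondecreasing, and each added unit of supply raises $|\ell|$ by at most one. For general $c,c'$, let $c\wedge c'$ be their coordinatewise minimum. Then

$$(\ell(c)-\ell(c'))^+\le\ell(c)-\ell(c\wedge c'),$$

and the right side has total at most $|(c-c')^+|$. ■

The next lemma contains the main estimate. It bounds the amount by which a sample of vectors overflows a matroid constraint, with no union bound over subsets.

**Lemma 2.** *Let $U$ be a uniformly random set of $u\ge1$ indices, and put $q=u/n$ and $p=1-q$. Let $r$ be a matroid rank function on $\mathcal E$, and let $k>0$. Suppose $a\in[0,1]^{\mathcal E}$ satisfies $q\,a(B)\le k\,r(B)$ for all $B$. Put*

$$X=\max_B\{a|_U(B)-k\,r(B)\},\qquad \bar m=\frac{\sum_ta(\mathcal E_t)^2}{|a|}.$$

*Then*

$$\mathsf E[X]\le q|a|\,\min\left\{\frac12\sqrt{\frac{p\bar m}{k}},\ \ \sqrt{\frac{pM}{2\pi k}}+\frac{1.3M}{k}\right\}.\tag{6}$$

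*Proof of Lemma 2.* If $a=0$ or $p=0$, then $X=0$, so assume otherwise. Since $a$ vanishes on loops, we may delete them.

*Step 1: Densities.* For $w\in\mathbb R_+^{\mathcal E}$ and $\lambda\ge0$, the function $B\mapsto w(B)-\lambda r(B)$ is supermodular. It therefore has a largest maximizer $B_\lambda(w)$. We claim that

$$B_{\lambda'}(w')\subseteq B_\lambda(w)\qquad\text{whenever }\lambda'\ge\lambda+|(w'-w)^+|.\tag{7}$$

Call these sets $B'$ and $B$, and let $\rho=r(B\cup B')-r(B)$. Optimality of $B'$ and submodularity of $r$ give

$$w'(B'\setminus B)\ge\lambda'\big(r(B')-r(B\cap B')\big)\ge\lambda'\rho.$$

If $\rho\ge1$, it follows that $w(B'\setminus B)\ge\lambda'\rho-|(w'-w)^+|\ge\lambda\rho$. If $\rho=0$, then $w(B'\setminus B)\ge\lambda\rho$ trivially. In either case $B\cup B'$ is a maximizer for $(w,\lambda)$, which proves (7).

Taking $w'=w$ shows that $B_\lambda(w)$ shrinks from $\mathcal E$ to $\emptyset$ as $\lambda$ grows. A set that is a maximizer along a convergent sequence of $\lambda$'s is also a maximizer at the limit. Hence the *density*

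$$d_w(e)=\max\{\lambda:e\in B_\lambda(w)\}$$

is well defined, and (7) gives

$$d_{w'}(e)\le d_w(e)+|(w'-w)^+|.\tag{8}$$

Now take $w=a|_U$, and write $d_e=d_w(e)$. Let $\lambda_1>\dots>\lambda_s$ be the distinct densities. Put $D_0=\emptyset$, $D_i=B_{\lambda_i}(w)$ and $\rho_i=r(D_i)-r(D_{i-1})$. Both $D_{i-1}$ and $D_i$ are maximizers at $\lambda_i$, so

$$w(D_i\setminus D_{i-1})=\lambda_i\rho_i.\tag{9}$$

In particular $w_e=0$ when $d_e=0$, and we omit such terms from sums weighted by $w$. Evaluating $X$ at $B_k(w)$ gives

$$X=\sum_i\rho_i(\lambda_i-k)^+=\sum_ew_e\,(1-k/d_e)^+.\tag{10}$$

*Step 2: A Stein inequality.* Let $\varphi:\mathbb R\to[0,1]$ be nondecreasing and zero on $(-\infty,0]$. Put $\lambda_{s+1}=0$. Summation by parts, the hypothesis on $a$, and (9) give

$$\begin{aligned}
\sum_eq\,a_e\varphi(d_e)&=\sum_i\big(\varphi(\lambda_i)-\varphi(\lambda_{i+1})\big)\,q\,a(D_i)\\
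&\le k\sum_i\rho_i\varphi(\lambda_i)=\sum_ew_e\frac k{d_e}\varphi(d_e).
\end{aligned}\tag{11}$$

Fix $e\in\mathcal E_t$, and let $m_e=a(\mathcal E_t)\le M$. Given $t\in U$, exchange $t$ for a uniformly random index outside $U$. The resulting set is uniform among the sets of size $u$ that omit $t$. By (8), the exchange lowers the density of $e$ by at most $m_e$. Therefore

$$\mathsf E[\varphi(d_e)]\ge\mathsf E\big[q\,\varphi(d_e)+p\,\varphi(d_e-m_e)\ \big|\ t\in U\big].$$

Multiply by $q\,a_e$, sum over $e$, and compare with (11). This yields

$$0\le\mathsf E\sum_ew_e\Big[p\big(\varphi(d_e)-\varphi(d_e-m_e)\big)-(1-k/d_e)\varphi(d_e)\Big].$$

Define $\Gamma(d)=(1-k/d)^+-(1-k/d)\varphi(d)$ for $d>0$. Adding the expectation of (10) to the last inequality, we obtain

$$\mathsf E[X]\le\mathsf E\sum_ew_e\Big[\Gamma(d_e)+p\big(\varphi(d_e)-\varphi(d_e-m_e)\big)\Big].\tag{12}$$

It remains to choose $\varphi$. We will use $\mathsf E\sum_ew_e=q|a|$ and $\mathsf E\sum_ew_em_e=q|a|\bar m$.

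*Step 3: The first bound.* Let $\eta=\sqrt{p\bar m/k}$, write $\omega=d/k$, and take

$$\varphi(d)=\min\Big\{1,\ \frac{(\omega-(1-\eta)^2)^+}{4\eta}\Big\}.$$

For $\omega\le1$ we have $\Gamma=(1/\omega-1)\varphi$, and for $\omega\ge1$ we have $\Gamma=(1-1/\omega)(1-\varphi)$. Put $\theta=1-\eta$ in the first case and $\theta=1+\eta$ in the second. In both cases,

$$\Gamma(d)\le\frac{(1+\theta^2-\omega-\theta^2/\omega)^+}{4\eta}\le\frac{(1-\theta)^2}{4\eta}=\frac\eta4,$$

because $\omega+\theta^2/\omega\ge2\theta$. Also $\varphi(d)-\varphi(d-m_e)\le m_e/(4\eta k)$. Thus (12) gives

$$\mathsf E[X]\le q|a|\Big(\frac\eta4+\frac{p\bar m}{4\eta k}\Big)=q|a|\,\frac\eta2.$$

*Step 4: The second bound.* Now let $\eta=\sqrt{pM/k}$. If $\eta>1$, then $M/k>1$ and the bound follows from $X\le|w|$. So assume $\eta\le1$.

Put $c_0=1/\sqrt{2\pi}$. For $x\ge0$, define

$$\psi(-x)=c_0\int_0^\infty e^{-xy-y^2/2}\,dy,\qquad\psi(x)=1-\psi(-x).$$

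Then $\psi$ increases from $0$ to $1$, with $\psi(0)=1/2$, and

$$\psi'(x)=c_0\int_0^\infty y\,e^{-|x|y-y^2/2}\,dy.$$

This derivative is decreasing in $|x|$. It is Lipschitz with constant $c_0\int_0^\infty y^2e^{-y^2/2}\,dy=1/2$. Integration by parts gives

$$\psi'(x)=c_0-|x|\psi(-|x|),\qquad\psi(-|x|)\ge|x|\psi'(x).$$

Consequently,

$$x^+-x\psi(x)=c_0-\psi'(x),\qquad\psi'(x)\le\frac{c_0}{1+x^2}.\tag{13}$$

For $d>0$, let $\xi=(1-k/d)/\eta$, and set $\varphi(d)=\psi(\xi)$ and $h(d)=\psi'(\xi)$. The function $\varphi$ extends continuously by zero to $d\le0$. By (13),

$$\Gamma(d)=\eta\,(c_0-h(d)).$$

Since $(1-\eta\xi)^2\le1+2\eta(1+\xi^2)$, we also have from (13) that

$$\varphi'(d)=\frac{h(d)(1-\eta\xi)^2}{\eta k}\le\frac{h(d)+2c_0\eta}{\eta k}.$$

The function $h$ is increasing on $(0,k]$, and Lipschitz with constant $1/(2\eta k)$ on $[k,\infty)$. Hence $h(d')\le h(d)+M/(2\eta k)$ for every positive $d'\in[d-M,d]$. Integrating $\varphi'$ and using $pM/(\eta k)=\eta$, we get

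$$p\big(\varphi(d)-\varphi(d-M)\big)\le\eta\,h(d)+\frac M{2k}+2c_0\eta^2.$$

The bracket in (12) is therefore at most $c_0\eta+(\frac12+2c_0)M/k\le c_0\eta+1.3M/k$. ■

We now combine the two lemmas. Fix an optimal allocation in the pooled market, which has $nK_j$ jobs of class $j$ and $T$ copies of every offer. Let $TP_j$ be the total consumption of class $j$, so that $P=\sum_jP_j$. Define

$$V_j=\frac Tn|P_j|\le K_jr_j,\qquad V=\sum_jV_j,\qquad M_j=\frac{\sum_tP_j(\mathcal E_t)^2}{|P_j|}\le M.$$

Let $\beta_j(u)$ be the minimum in (6), evaluated at $p=1-u/n$, $k=uK_j/T$ and $\bar m=M_j$.

**Lemma 3.** *Let $U$ be a uniformly random set of $u\ge1$ indices. Each of $\mathsf E|(P|_U-x^U)^+|$ and $\mathsf E|(x^U-P|_U)^+|$ is at most*

$$\frac uT\sum_jV_j\beta_j(u).$$

*Proof of Lemma 3.* Let $\pi$ be the prices that (F2) gives for the pooled market. Put $c=T\mathbf 1_{\mathcal E_U}$ and $w=TP|_U$. Then $c-w\ge0$ and $\pi\cdot(c-w)=0$.

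Let $z$ be any sum of bundles demanded at $\pi$, with $uK_j$ from each class $j$, and let $c'=z+c-w$. These bundles may contain offers outside $\mathcal E_U$. By (4), $\ell(c')=c-w$, whereas $\ell(c)=c-Tx^U$. Applying Lemma 1 in both directions gives

$$|(w-Tx^U)^+|\le|(w-z)^+|,\qquad|(Tx^U-w)^+|\le|(z-w)^+|.\tag{14}$$

We choose $z$ separately for the two inequalities.

For the first, let $r_j^+$ be the rank function of the matroid whose bases are the maximal demanded sets of class $j$. Every pooled bundle of that class is independent in this matroid, so $TP_j(B)\le nK_jr_j^+(B)$ for all $B$. Thus Lemma 2 applies to $a=P_j$, with rank function $r_j^+$ and $k=uK_j/T$. Call its overflow $X_j^+$.

Apply (F4) to $TP_j|_U$ with $\kappa=uK_j$, and extend each independent set to a base. The sum $z_j$ of these bases satisfies $|(TP_j|_U-z_j)^+|\le TX_j^+$. With $z=\sum_jz_j$, inequality (14) gives

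$$|(P|_U-x^U)^+|\le\sum_jX_j^+.$$

Since $(u/n)|P_j|=(u/T)V_j$, Lemma 2 proves the first claim.

For the second, let $r_j^-$ be the rank function associated with the minimal demanded sets. Replace each pooled bundle of class $j$ by a minimal demanded subset of it, and call the sum $TQ_j$. Then $Q_j\le P_j$, and $TQ_j$ is a sum of $nK_j$ bases of $r_j^-$. Thus Lemma 2 applies to $a=Q_j$ and $r_j^-$, with the same $k$. Call its overflow $X_j^-$.

As before, (F4) gives a sum $z_j$ of $uK_j$ bases with $|(TQ_j|_U-z_j)^+|\le TX_j^-$. Hence

$$|(z_j-TP_j|_U)^+|\le|(z_j-TQ_j|_U)^+|\le uK_jr_j^-(\mathcal E)-TQ_j(\mathcal E_U)+TX_j^-.$$

The first two terms on the right have equal expectations. So (14) gives

$$\mathsf E|(x^U-P|_U)^+|\le\sum_j\mathsf E[X_j^-].$$

The right side of (6) is nondecreasing in $a$, because $|a|\sqrt{\bar m}=(|a|\sum_ta(\mathcal E_t)^2)^{1/2}$. Since $Q_j\le P_j$, the second claim follows. ■

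We can now finish the proof. Put

$$b_1=\sum_jV_j\beta_j(T),\qquad b_2=\sum_jV_j\beta_j(N+1).$$

By (5) and Lemma 3, the two quantities

$$s_-=\mathsf E|(P|_F-\mathbf 1_{A^*})^+|,\qquad s_+=\mathsf E|(\mathbf 1_{A^*}-P|_F)^+|$$

are each at most $b_1$. They also satisfy $\mathsf E|A^*|=V-s_-+s_+$.

Let $\mu$ be the vector of marking probabilities on $\mathcal E_F$. If $t$ is uniform in $F$, then $U=H\cup\{t\}$ is a uniformly random set of size $N+1$, and $t$ is uniform within it. Hence

$$\mathsf E\|\mu-P|_F\|_1=\frac T{N+1}\,\mathsf E\|x^U-P|_U\|_1\le2b_2.$$

Given the partition, the expectation of $|I\,\triangle\,A^*|$ is $\|\mu-\mathbf 1_{A^*}\|_1$. Proposition 1 and the triangle inequality therefore give

$$\mathsf E[L]\le2b_2+s_-+s_+\le2(b_1+b_2).\tag{15}$$

For class $j$, the two values of $1/k$, at $u=T$ and $u=N+1$, sum to $\delta(K_j)^2/M$. By Cauchy–Schwarz, the two values of $\sqrt{p/k}$ sum to

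$$\frac{\sqrt N+\sqrt{T-1}\,\sqrt{T/(N+1)}}{\sqrt{nK_j}}\le\sqrt{\frac{1+T/(N+1)}{K_j}}=\frac{\delta(K_j)}{\sqrt M}.$$

It follows that

$$2\big(\beta_j(T)+\beta_j(N+1)\big)\le\min\Big\{\delta(K_j)\sqrt{M_j/M},\ \ \sqrt{\tfrac2\pi}\,\delta(K_j)+2.6\,\delta(K_j)^2\Big\}.\tag{16}$$

Combining (15) and (16) with $V_j\le K_jr_j$ proves part a. Taking $J=r_1=1$ gives (3).

For part b, note that $\sum_jP_j(\mathcal E_t)^2\le P(\mathcal E_t)^2$, so $\sum_jV_jM_j\le V\bar M$. By Cauchy–Schwarz, $\sum_jV_j\sqrt{M_j}\le V\sqrt{\bar M}$. Thus (16) gives $2(b_1+b_2)\le\bar\varepsilon V$.

If $s_+\ge s_-$, then $\mathsf E|A^*|\ge V$, and (15) proves the claim. If $s_+<s_-$, then (15) and $\bar\varepsilon\le1$ give

$$\mathsf E[L]\le2b_2+2s_--(s_--s_+)\le\bar\varepsilon V-(s_--s_+)\le\bar\varepsilon\,\mathsf E|A^*|.\qquad■$$

## 6. Conclusion

For gross-substitutes demand with at least $K$ jobs per class, the worst-case fraction of mistaken purchases is asymptotically $\sqrt{2/\pi}\,\sqrt{(M/K)(1+T/N)}$, when this quantity is small and the horizon is long. The $K$-choice problem already attains this worst case. Two questions remain outside our results.

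1. **Immediate allotment:** Can the same guarantee be achieved when each offer must be assigned to a job as it is bought?
2. **Scarce data:** What is the best possible performance when $\delta\ge1$, where (3) gives no information?

## A. Proof of Theorem 2

Put $k=K/M$, $p=\alpha/(1+\alpha)$ and $q=1-p$. Then $\delta^2=1/(pk)$. Let $\sigma=k\delta=\sqrt{k/p}$, and note that $\sigma\ge1/\delta$. We construct a random instance, which suffices by averaging. As in Amjad et al. (2017), the algorithm must commit to middling prices before it learns how many low prices remain.

**The instance.** Let $\mathcal G$ be the set of integers in $[(1-\sqrt\delta)k/q,\ k/q]$, and draw $G$ uniformly from $\mathcal G$. Fix an integer $h$ so large that $\mathsf P(\mathrm{Bin}(h,q)<k)\le\delta^2$.

There are $G$ *cheap* vectors, $h$ *middle* vectors, and $n-G-h$ *expensive* vectors. Their prices are independent and uniform on $[0,1]$, $[2,3]$ and $[4,5]$, respectively. The history is listed in random order. The future middle vectors arrive first, followed by the cheap and then the expensive ones, in random order within each group.

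Let $X$ be the number of cheap historical vectors, and let $Y=G-X$. Let $h'$ be the number of future middle vectors. Suppose the algorithm buys $Ma$ middle offers, so that $0\le a\le k$.

If $h'\ge k$, then $A^*$ has $M\min\{Y,k\}$ cheap offers and $M(k-Y)^+$ middle offers. Therefore

$$kZ\le\min\{a,(k-Y)^+\}+\min\{k-a,Y\}=k-\big|k-a-\min\{Y,k\}\big|.\tag{17}$$

**Reduction to estimation.** Given $(X,h')$, everything observed through the last middle vector is independent of $G$. The same is therefore true of $a$.

Let $T\to\infty$ with the other parameters fixed. The law of $(G,X,h')$ converges in total variation to one in which $X\mid G\sim\mathrm{Bin}(G,p)$, and $h'\sim\mathrm{Bin}(h,q)$ is independent of $(G,X)$. Under that law, $k-a$ is a randomized estimate of $\min\{Y,k\}$ based on $X$ alone.

Let $R$ be the smallest mean absolute error of such an estimate. The error in (17) is at most $k$, so uniformly over algorithms,

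$$k\,\mathsf E[1-Z]\ge R-k\delta^2-o_{T\to\infty}(1).\tag{18}$$

Since $k\delta^2=\delta\sigma$, it suffices to show that $\liminf R/\sigma\ge\sqrt{2/\pi}$ as $\delta\to0$, uniformly in $p$.

**The estimation error.** Let $Y_x$ be the number of failures before the $(x+1)$st success in trials with success probability $p$. Thus

$$\mathsf P(Y_x=y)=\binom{x+y}{x}p^{x+1}q^y.$$

Its mean is $\mu_x=(x+1)q/p$, and its variance is $\mu_x/p$. Comparing this formula with the joint law of $(X,Y)$ gives

$$R=\frac1{p|\mathcal G|}\sum_{x\ge0}\ \min_{\hat y}\ \mathsf E\Big[\big|\hat y-\min\{Y_x,k\}\big|\;\mathbb 1(x+Y_x\in\mathcal G)\Big].\tag{19}$$

Fix $\tau>0$. Call $x$ *central* if

$$(1-\sqrt\delta)k+(\tau+1)\sigma\le\mu_x\le k-\tau\sigma.$$

Suppose $x$ is central and $|Y_x-\mu_x|\le\tau\sigma$. Then $Y_x\le k$. Moreover, $x+\mu_x=\mu_x/q-1$ and $\sigma\ge1$, so $x+Y_x\in\mathcal G$.

Consecutive means differ by $q/p$. Hence the number of central $x$ is at least

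$$(p/q)k\sqrt\delta\,\big(1-(2\tau+1)\sqrt\delta\big)-1.$$

On the other hand, $p|\mathcal G|\le(p/q)k\sqrt\delta+1$. Since $(p/q)k\sqrt\delta\ge\delta^{-3/2}$, the number of central $x$ is at least $(1-o(1))\,p|\mathcal G|$.

For central $x$, the variance of $Y_x$ is $(1-O(\sqrt\delta))\sigma^2$. The variable $Y_x$ is a sum of $x+1$ independent geometric variables. Each has variance $q/p^2$ and third absolute central moment at most $48q/p^3$. By the Berry–Esseen theorem, the distribution function of the standardized sum is within

$$O\big(1/\sqrt{(x+1)q}\,\big)=O\big(1/\sqrt{p\mu_x}\big)=O(\delta)$$

of the standard normal one. Thus the distribution function of $(Y_x-\mu_x)/\sigma$ converges to that of a standard normal variable $\zeta$, uniformly over $p$ and central $x$.

In (19), keep only central $x$ and the event $|Y_x-\mu_x|\le\tau\sigma$. The minimizing $\hat y$ may then be taken within $\tau\sigma$ of $\mu_x$. For $|\theta|\le\tau$, the functions $y\mapsto|\theta-y|\,\mathbb 1(|y|\le\tau)$ have uniformly bounded variation, so their expectations converge uniformly. Therefore

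$$\liminf_{\delta\to0}\frac R\sigma\ \ge\ \min_{|\theta|\le\tau}\mathsf E\big[|\theta-\zeta|\,\mathbb 1(|\zeta|\le\tau)\big]=\mathsf E\big[|\zeta|\,\mathbb 1(|\zeta|\le\tau)\big],$$

where the equality follows from symmetry and convexity. As $\tau\to\infty$, the right side tends to $\sqrt{2/\pi}$. Together with (18) and $\sigma/k=\delta$, this proves the theorem. ■
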